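# A Short Proof of Partial Phase Cohesiveness in Networks of Kuramoto Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Kawano, Portoles, and Cao showed that a subnetwork of Kuramoto oscillators becomes phase cohesive if its minimum internal degree exceeds an explicit threshold and its phases start in a sufficiently short arc. This note proves their theorem using only the concavity of the sine and one first-contact argument, which gives both invariance and attraction. Under the same degree condition, the proof yields a smaller ultimate arc and a larger region of attraction, unless the subnetwork is a uniformly weighted complete graph, in which case the bounds coincide. The improved bounds are attained by a family of two-community networks. As in the original proof, cohesiveness is measured by the length of an arc containing the phases. This agrees with the largest pairwise geodesic distance below $2\pi/3$, and an example shows that the geodesic version can fail at $2\pi/3$.

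**Index Terms:** Kuramoto oscillators, partial synchronization, phase cohesiveness.

## I. Introduction

Groups of neurons are thought to communicate by oscillating coherently [2], and such coherence usually involves only some regions of the brain at a time. To explain how it can arise, Qin, Kawano, Portoles, and Cao [1] studied interconnected communities of Kuramoto oscillators. Their main result [1, Theorem 2] is a condition on weighted degrees under which a chosen group of communities gathers in a short arc, whatever the other communities do.

Their proof extends the analysis of uniformly weighted complete graphs by Dörfler and Bullo [3]. It writes the subnetwork as a complete graph minus a *generalized complement graph*, and then estimates a Dini derivative of the incremental $\infty$-norm by trigonometric identities. A more direct estimate appears in earlier work of Gushchin, Mallada, and Tang [4], who pair the contributions of each common neighbor of the two extreme oscillators. They obtain invariant arcs for weighted graphs of diameter two without external inputs. Lu and Atay [5, Lemma 1] give a related invariance criterion for time-varying networks and arcs shorter than $\pi/2$, and Ling [6] studies the invariance of such arcs in dense networks. These invariance criteria do not assert that a smaller arc attracts solutions.

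The contribution of this note is a shorter proof of the whole of [1, Theorem 2]. We bound each sine by a chord, which makes the restoring force a sum of convex combinations of edge weights. We then enclose the phases in an arc that shrinks at *half* the speed this force guarantees. The phases can never span the whole arc, and both conclusions follow. The argument also improves the constants for every subnetwork that satisfies the degree condition and is not uniformly weighted and complete.

The tools are classical. Chord bounds on the sine are common in this subject [7], the comparison of two rows of weights is the idea behind Dobrushin's ergodicity coefficient [8], and first contact with a strict barrier is a standard device for differential inequalities [9]. The proof is self-contained apart from basic facts about smooth differential equations.

Section II describes the model. Section III contains the proof and compares it with earlier ones. Section IV gives two examples.

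*Notations:* We write $\mathcal T_n=\{1,\dots,n\}$, and $\mathbb T^n$ for the $n$-torus. With $B_c$ the incidence matrix of the complete graph, the incremental $\infty$-norm of $x\in\mathbb R^n$ is
$$V(x):=\|B_c^\top x\|_\infty=\max_k x_k-\min_k x_k .$$
References to statements and proofs in [1] are to its 2019 arXiv version.

## II. Problem Setup

The network has $M$ communities of $N$ oscillators each, governed by
$$
\dot\theta_i^p=\omega_i^p+K^p\sum_{k=1}^N\sin(\theta_k^p-\theta_i^p)+\sum_{q\ne p}\sum_{k=1}^N a_{i,k}^{p,q}\sin(\theta_k^q-\theta_i^p) \tag{1}
$$
for $p\in\mathcal T_M$ and $i\in\mathcal T_N$, where $K^p>0$ and $a_{i,k}^{p,q}\ge0$. We represent phases by real numbers and solve (1) in $\mathbb R^{MN}$. The vector field is smooth and bounded, so solutions exist for all time and depend continuously on their initial values.

Select the first $r$ communities, which contain $n:=Nr\ge2$ oscillators. Let $x,\varpi\in\mathbb R^n$ list their phases and natural frequencies. Let $Z=[z_{ik}]$ be the weighted adjacency matrix of the subgraph $\mathcal G_r$ that they induce. The result involves three network parameters:

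- the largest internal weight, $K_m:=\max_{i\ne k}z_{ik}$;
- the minimum internal degree, $D_s^{\rm in}:=\min_i\sum_{k\ne i}z_{ik}$;
- the maximum external degree $D_m^{\rm ex}$, which is the largest total weight joining one selected oscillator to the unselected ones.

Along any solution of (1),
$$
\dot x_i=\varpi_i+u_i(t)+\sum_{k=1}^n z_{ik}\sin(x_k-x_i),\qquad |u_i(t)|\le D_m^{\rm ex}, \tag{2}
$$
where $u_i$ collects the terms coming from outside $\mathcal G_r$.

**Definition 1.** For $\varphi\in[0,\pi]$, the set $\mathcal S_\infty(\varphi)$ consists of those $\theta\in\mathbb T^{MN}$ that have a real representative with $V(x)\le\varphi$. Equivalently, the selected phases lie in an arc of length $\varphi$.

Lowering each $x_k$ to $\min\{x_k,\ \varphi+\min_l x_l\}$ gives a point of $\mathcal S_\infty(\varphi)$ and moves no phase by more than $\max\{V(x)-\varphi,0\}$. Hence a solution converges to $\mathcal S_\infty(\varphi)$ whenever $\limsup_{t\to\infty}V(x(t))\le\varphi$.

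**Remark 1.** The proof in [1] orders the phases as real numbers, and thus works with the set just defined. However, [1, Definition 1] is phrased with pairwise geodesic distances. The two definitions agree for $\varphi<2\pi/3$. Indeed, suppose all geodesic distances are at most $\varphi$, and represent every $x_k$ within $\varphi$ of $x_1$. Each difference $x_i-x_j$ then lies within $\varphi$ of $2\pi\mathbb Z$ and has modulus at most $2\varphi<2\pi-\varphi$, so its modulus is at most $\varphi$. Example 2 shows that the theorem is false at the level $2\pi/3$ if geodesic distances are used.

## III. Incremental $\infty$-Norm

### A. Main Results

Define
$$
b:=\|B_c^\top\varpi\|_\infty+2D_m^{\rm ex},\qquad \eta:=2D_s^{\rm in}-(n-2)K_m .
$$
The result to be proved is the following.

**Theorem 1** ([1, Theorem 2]). *Assume that*
$$
D_s^{\rm in}>\frac{\|B_c^\top\varpi\|_\infty+2D_m^{\rm ex}+(n-2)K_m}{2}, \tag{3}
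$$
*that is, $\eta>b$. Then the equation*
$$
nK_m\sin\varphi=b+2(n-1)K_m-2D_s^{\rm in} \tag{4}
$$
*has solutions $\varphi_s\in[0,\pi/2)$ and $\varphi_m=\pi-\varphi_s$, and:*

(i) *$\mathcal S_\infty(\varphi)$ is positively invariant under (1) for every $\varphi\in[\varphi_s,\varphi_m]$;*

(ii) *every solution with $\varphi_s<V(x(0))<\varphi_m$ converges to $\mathcal S_\infty(\varphi_s)$.*

It is convenient to prove a stronger statement.

**Theorem 2.** *Assume (3), and let $\varphi_*:=\arcsin(b/\eta)$. Then:*

(i) *$\mathcal S_\infty(\varphi)$ is positively invariant under (1) for every $\varphi\in[\varphi_*,\pi-\varphi_*]$;*

(ii) *every solution with $V(x(0))<\pi-\varphi_*$ converges to $\mathcal S_\infty(\varphi_*)$.*

*Proof.* Diagonal weights do not affect (2), so set $z_{ii}:=K_m$. Every row of $Z$ now has entries in $[0,K_m]$ and sum at least $D_s^{\rm in}+K_m$.

For $\beta\in(\varphi_*,\pi-\varphi_*)$, let $\gamma$ solve
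$$
2\dot\gamma=b-\eta\sin\gamma,\qquad\gamma(0)=\beta .
$$
The right side is negative on $(\varphi_*,\pi-\varphi_*)$ and vanishes at $\varphi_*$. Thus $\dot\gamma<0$ at all times, and $\gamma(t)\downarrow\varphi_*$. We claim that
$$
V(x(0))<\beta\quad\Longrightarrow\quad V(x(t))<\gamma(t)\ \text{ for all }t\ge0. \tag{5}
$$

If not, consider the first time at which $V(x)=\gamma$, and let $x_i$ and $x_j$ be a largest and a smallest phase at that time. The function $x_i-x_j-\gamma$ reaches zero from below, so $\dot\gamma\le\dot x_i-\dot x_j$. Write $x_k=x_j+p_k\gamma$ with $p_k\in[0,1]$. Since $0<\gamma<\pi$, concavity gives $\sin(p\gamma)\ge p\sin\gamma$ for $p\in[0,1]$. By (2),
$$
\begin{aligned}
\dot\gamma\le\dot x_i-\dot x_j
&\le b-\sum_k\big[z_{ik}\sin((1-p_k)\gamma)+z_{jk}\sin(p_k\gamma)\big]\\
&\le b-\sin\gamma\sum_k\big[(1-p_k)z_{ik}+p_kz_{jk}\big]\\
&\le b-\sin\gamma\sum_k\big[z_{ik}+z_{jk}-K_m\big]\\
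&\le b-\eta\sin\gamma\;=\;2\dot\gamma .
\end{aligned} \tag{6}
$$
The third line uses $p_kz_{ik}+(1-p_k)z_{jk}\le K_m$, and the fourth uses $2(D_s^{\rm in}+K_m)-nK_m=\eta$. But $\dot\gamma\le2\dot\gamma$ contradicts $\dot\gamma<0$. This proves (5).

For (ii), take any $\beta\in(\varphi_*,\pi-\varphi_*)$ larger than $V(x(0))$. Then (5) gives $\limsup_{t\to\infty}V(x(t))\le\varphi_*$.

For (i), let $V(x(0))\le\varphi$. If $\varphi<\pi-\varphi_*$, then (5) gives $V(x(t))<\beta$ for all $\beta\in(\varphi,\pi-\varphi_*)$, so $V(x(t))\le\varphi$. The endpoint $\varphi=\pi-\varphi_*$ follows by continuous dependence, on applying this case to the initial values $s\theta(0)$ and letting $s\uparrow1$. ∎

*Proof of Theorem 1.* Equation (4) says that $1-\sin\varphi=(\eta-b)/(nK_m)$. Since $D_s^{\rm in}\le(n-1)K_m$, we have $0\le b<\eta\le nK_m$, and so
$$
0<\frac{\eta-b}{nK_m}\le\frac{\eta-b}{\eta}=1-\sin\varphi_* . \tag{7}
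$$
Hence (4) has a solution $\varphi_s\in[\varphi_*,\pi/2)$. It follows that $[\varphi_s,\varphi_m]\subseteq[\varphi_*,\pi-\varphi_*]$ and $\mathcal S_\infty(\varphi_*)\subseteq\mathcal S_\infty(\varphi_s)$, so Theorem 2 gives both statements. ∎

### B. Comparisons

We first compare with [1], whose proof has four components:

1. the generalized complement graph and an identity for its degrees;
2. a formula for the Dini derivative of $V$, with index sets that resolve ties among extreme phases;
3. the sum-to-product and double-angle identities;
4. separate arguments for invariance and attraction.

Here the chord bound replaces the first and third components. The second is unnecessary because only one smooth difference $x_i-x_j$ is differentiated, at one instant, and any extreme pair will do. The single implication (5) replaces the fourth.

We next compare with the common-neighbor argument. The proof of [4, Theorem 2] separates the edge $ij$ from the common neighbors, takes the smaller of the two weights at each such neighbor, and uses the same two trigonometric identities. For symmetric weights, this gives the restoring coefficient
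$$
2z_{ij}+\sum_{k\ne i,j}\min\{z_{ik},z_{jk}\},
$$
which also occurs in [5]. This coefficient is at least $\eta$, so the estimate in (6) is implicit in those works, and we claim only a shorter derivation of it. In (6), the self-loops let all vertices be treated alike, and no identity or case distinction is needed.

The other saving is in passing from the estimate to the dynamics. The arguments in [1] and [4] infer invariance from a derivative that is only nonpositive on the boundary. A complete justification of that step calls for a Nagumo-type theorem or a comparison lemma, and attraction then needs a further comparison or compactness argument. Halving the speed of the barrier makes the inequality at contact strict, so an elementary contradiction suffices for both purposes.

Finally, we compare the constants. Equality holds on the right of (7) exactly when $D_s^{\rm in}=(n-1)K_m$. Thus $\varphi_*<\varphi_s$ unless $\mathcal G_r$ is complete with uniform weights. In that case, and without external inputs, both theorems give the cohesiveness bounds of [3, Theorem 4.1].

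## IV. Examples

**Example 1** (the bounds of Theorem 2 are attained). Take $M=r=2$ and $N\ge2$, with $K^1=K^2=K$. Join the two communities by a perfect matching whose edges have weight $a\in(0,K]$. Give all oscillators in a community the same natural frequency, with the first community faster by $b\in[0,2a)$. Then $K_m=K$ and $D_s^{\rm in}=(N-1)K+a$, so $\eta=2a$ and (3) holds.

If each community starts in phase, it remains so, and the difference $\delta$ between the two common phases obeys
$$
\dot\delta=b-\eta\sin\delta .
$$
Both $\varphi_*$ and $\pi-\varphi_*$ are equilibria. Therefore, in Theorem 2(ii), the limiting arc cannot be shortened and the bound on $V(x(0))$ cannot be relaxed. For $K=a=b=1$ and $N=10$, we have $\varphi_*=30^\circ$, whereas $\varphi_s=\arcsin(0.95)\approx71.8^\circ$. As $N$ grows, $\varphi_*$ is unchanged and $\varphi_s$ tends to $90^\circ$.

**Example 2** (arcs cannot be replaced by geodesic distances). Let $\mathcal G_r$ be one isolated community of three oscillators, with unit weights and $\varpi=(\varepsilon,0,0)^\top$, where $\varepsilon\in\{0,1\}$. Then (3) holds, $\varphi_s=\arcsin(\varepsilon/3)$, and $\varphi_s<2\pi/3<\varphi_m$.

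At $x(0)=(0,2\pi/3,4\pi/3)^\top$, all pairwise geodesic distances equal $2\pi/3$ and the coupling terms cancel. For $\varepsilon=0$ this state is an equilibrium, so the geodesic version of Theorem 1(ii) fails. For $\varepsilon=1$ the geodesic distance between the first and third oscillators initially increases, so the geodesic version of Theorem 1(i) fails. These phases lie in no semicircle, so the example is consistent with Theorems 1 and 2 as stated here.

## V. Concluding Remarks

We have proved the partial phase cohesiveness theorem of [1] from a chord inequality and one shrinking barrier. Under the same degree condition, the proof replaces $\varphi_s$ by $\arcsin(b/\eta)$, which is never larger and is exact for the networks of Example 1. The degree condition still requires a dense subnetwork. For sparse subnetworks, the two extreme oscillators may be neither adjacent nor joined to a common neighbor, and a different argument is needed.
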